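# How Many Greedy Iterations Can Be Guaranteed in Noisy Sparse Subspace Clustering? Sharp Limits under Bounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—Matching pursuit (MP) and orthogonal matching pursuit (OMP) select neighbors for sparse subspace clustering one at a time. For deterministic noise of norm at most $\varepsilon$, the existing guarantee imposes one condition per iteration and leaves open how many iterations can be covered. We determine this number. Suppose that some point of another cluster lies at an angle of at least $\theta$ from the desired subspace. Then, for every data set and in every dimension, some admissible noise makes OMP select a false neighbor within $(\pi+o(1))/(\varepsilon\sin\theta)$ iterations. The constant $\pi$ is optimal: we construct data sets on which OMP is correct for $(\pi-o(1))/(\varepsilon\sin\theta)$ iterations under all admissible noise. For MP we prove matching upper and lower bounds of order $\varepsilon^{-1}\ln(1/\varepsilon)$. No assumption on coherence, in-radius or sample density can overcome these limits.

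## 1 INTRODUCTION

Sparse subspace clustering (SSC) [1] expresses each data point through a few other points, called its neighbors, and partitions the resulting graph. MP and OMP are inexpensive ways to find the neighbors. Their analysis centers on the *subspace detection property* (SDP), which requires that all neighbors of a point come from its own cluster.

Noiseless conditions for the SDP of OMP appear in [2-3]. For random data and isotropic noise of constant power, [4] establishes the SDP of both algorithms for a number of iterations that is linear in the subspace dimension, up to logarithmic factors; see also [5]. The work closest to ours is that of Wu et al. [6], who assume only a bound $\varepsilon$ on the norm of the noise. They show that an iteration is correct if the angle of deviation (AoD) of the residual from the desired subspace is small. They also argue, with experimental support, that MP tends to have a smaller AoD than OMP when the subspaces are well separated. Bounded perturbations have further been studied for $\ell_1$-based SSC [7-8] and for OMP under restricted isometry [10]. The negative results known to us, such as [9, Prop. 3.1], exhibit particular unfavorable data sets. They leave open whether stronger assumptions on the data would give much stronger guarantees.

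In this paper we prove limits that hold for *all* data sets, including the most favorable ones, and we construct data sets that attain them. The largest number of iterations that can be guaranteed is $(\pi+o(1))/(\varepsilon\sin\theta)$ for OMP and $\Theta(\varepsilon^{-1}\ln(1/\varepsilon))$ for MP. In this sense MP has a provable advantage over OMP, and the advantage is exactly logarithmic.

Section 2 fixes the model. Section 3 states and discusses the results, Section 4 proves them, and Section 5 concludes. Two explicit constructions are verified in the Appendix.

## 2 SIGNAL MODEL

We use the model of [6]. A finite set of unit vectors in a Euclidean space is divided into clusters, each contained in a subspace. Fix a *target* $x_0$, let $\mathcal S$ be its subspace, and let $X=[x_1\ \cdots\ x_p]$ collect the other points of its cluster. Points of the other clusters are called *foreign*. We write $y_j$ for the observation of $x_j$, $Y=[y_1\ \cdots\ y_p]$, and $\tilde z$ for the observation of a foreign point $z$.

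**Assumption 2.1.** *Every observation is within Euclidean distance $\varepsilon<1$ of the corresponding noiseless point. Such noise is called admissible.* □

Both algorithms start from $r_0=y_0$. Iteration $m+1$ selects an observation, other than the target, with the largest absolute inner product with $r_m$. Ties are broken by a fixed order of the indices. MP obtains $r_{m+1}$ by projecting $r_m$ onto the orthogonal complement of the new neighbor. OMP projects $y_0$ onto the orthogonal complement of all neighbors selected so far. The run ends only if all the inner products vanish. Any other stopping rule yields an initial segment of this run.

**Definition 2.2 (SDP horizon).** *The horizon $H_{\rm MP}$ or $H_{\rm OMP}$ of the target is the supremum of all $M$ such that, for every admissible noise, the algorithm selects no foreign point in its first $M$ iterations.* □

The *confined run* is the run in which only $y_1,\dots,y_p$ may be selected. From now on $r_m$ denotes its residual, and

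$$r_m=y_0-Yc_m,\qquad g_m=\max_{1\le j\le p}|\langle r_m,y_j\rangle|,\tag{1}$$

where $c_m$ holds the signed coefficients. If $g_m=0$, we put $r_{m+1}=r_m$. If the horizon is at least $M$, then for every admissible noise and every foreign point $z$,

$$|\langle r_m,\tilde z\rangle|\le g_m,\qquad 0\le m<M.\tag{2}$$

Conversely, if (2) always holds strictly, the algorithm always performs $M$ correct iterations. Both algorithms satisfy

$$\|r_m\|^2-\|r_{m+1}\|^2=\|r_m-r_{m+1}\|^2\ge g_m^2/\max_j\|y_j\|^2.\tag{3}$$

## 3 MAIN RESULTS

Let $\theta$ be the minimal angle between $\mathcal S$ and the other subspaces, and let the AoD $\phi_m$ be the angle between $r_m$ and $\mathcal S$. It is shown in [6, Sec. 4.2] that, after $m\ge1$ correct iterations, the next one is correct if

$$\cos(\max\{\theta-\phi_m,0\})+2\varepsilon<\max_{1\le j\le p}|\cos\angle(r_m,x_j)|.\tag{4}$$

We ask for how long this condition, or any other sufficient condition, can hold under all admissible noise. Fix $\theta\in(0,\pi/2]$ and put $s=\sin\theta$. Our upper bounds assume only that

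$$\text{some foreign point } z \text{ has distance at least } s \text{ from } \mathcal S.\tag{5}$$

This holds when the minimal angle is at least $\theta$, and it can also hold for intersecting subspaces. Define

$$s'=s\sqrt{1-\varepsilon^{2/3}/4},\qquad A=\frac1{s'\varepsilon},\qquad D=\frac1{s'^2\varepsilon^{2/3}}.$$

The OMP bound rests on the following necessary condition, which involves only the noiseless run.

**Lemma 3.1.** *Assume (5) and $H_{\rm OMP}\ge M$. In the noiseless confined run, $g_m\ge s\varepsilon$ for all $m<M$. Moreover, the numbers $W_m=\|r_m\|^{-2}$ and $h_m=g_mW_m$ satisfy*

$$W_m-W_k\le\max\{Ah_kh_m,\ Dh_m^2\},\qquad 0\le k<m<M.\tag{6}$$
□

**Theorem 3.2 (OMP).**

*(a) There is a constant $C_\theta$ such that, for all sufficiently small $\varepsilon$, every data set and target satisfying (5) obey*

$$H_{\rm OMP}\le\frac{\pi}{\varepsilon\sin\theta}+C_\theta\,\varepsilon^{-2/3}\ln^2\frac1\varepsilon.$$

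*(b) For every $\kappa<\pi$ and all sufficiently small $\varepsilon$, there are a data set on two subspaces with minimal angle $\theta$ and a target for which*

$$H_{\rm OMP}\ge\frac{\kappa}{\varepsilon\sin\theta}.$$
□

**Theorem 3.3 (MP).** *There are a constant $C_\theta$ and an absolute constant $c>0$ such that the following hold for all sufficiently small $\varepsilon$.*

*(a) Every data set and target satisfying (5) obey $H_{\rm MP}\le C_\theta\,\varepsilon^{-1}\ln(1/\varepsilon)$.*

*(b) There are a data set on two subspaces with minimal angle $\theta$ and a target for which $H_{\rm MP}\ge c\,\varepsilon^{-1}\ln(1/\varepsilon)$.* □

How small $\varepsilon$ must be depends only on $\theta$ and $\kappa$. In both parts (b), inequality (2) is strict, so the stated iterations are actually performed. We add several remarks.

1. Parts (a) restrict every possible guarantee under Assumption 2.1. For each target there is an admissible noise under which any stopping rule either halts within the stated number of iterations or lets a false neighbor through. This noise leaves the other clusters untouched. For comparison, perturbing the target alone gives $g_m\ge s\varepsilon$ and hence, by (3), only the bound $(s\varepsilon)^{-2}$.

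2. For orthogonal subspaces, the AoD criterion attains these limits. When $\theta=\pi/2$, the distance from $r_m$ to $\mathcal S$ is at most $\varepsilon(1+\|c_m\|_1)$, so (4) follows from $\varepsilon(1+\|c_m\|_1)+3\varepsilon\|r_m\|<g_m$. Estimates (12) and (20) below verify this inequality in our examples for every admissible noise. A different criterion can therefore improve the best attainable range by at most a factor $1+o(1)$ for OMP, and by at most a constant factor for MP.

3. The theorems give a rigorous form of the advantage of MP reported in [6]. In our example, MP first builds a representation of unnecessarily large $\ell_1$-norm and then slowly cancels it. The cancellation also removes the noise that those coefficients had brought into the residual. The advantage is asymptotic and is measured in iterations, during which MP may revisit neighbors. We do not claim that MP is better on each data set.

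4. The limits do not depend on the dimension $d$ of $\mathcal S$. Selecting about $d$ neighbors by OMP, as recommended in [4-5], can be guaranteed for large $d$ only if $\varepsilon\le(\pi+o(1))/(d\sin\theta)$. Hence the constant noise level allowed in [4] has no counterpart for arbitrary bounded noise, however the data are distributed.

5. The constant $\pi$ arises as an area. Inequality (6) bounds the determinants of certain planar vectors, and the number of iterations is essentially at most the area of their symmetric convex hull. The construction for Theorem 3.2(b) is modeled on the extremal case of a disk.

## 4 MATHEMATICAL PROOFS

In Sections 4.2–4.5, $\varepsilon$ is sufficiently small. Implied constants depend only on $\theta$, and also on $\kappa$ in Section 4.3. Auxiliary symbols are local to each subsection.

Under (5), let $w\perp\mathcal S$ be a unit vector with $\langle w,z\rangle\ge s$. For a unit vector $v\in\mathcal S$ and $\chi=2\sin(\varphi/2)\in(0,1]$, let $U_\pm$ rotate the plane of $v,w$ by $\pm\varphi$ and fix its orthogonal complement. For $x\in\mathcal S$ and any vector $r$,

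$$\|U_\pm x-x\|=\chi|\langle x,v\rangle|,\qquad \tfrac12(U_+-U_-)r=\sin\varphi\,\big(\langle r,v\rangle w-\langle r,w\rangle v\big).\tag{7}$$

### 4.1 Proof of Lemma 3.1

First take $y_0=x_0\pm\varepsilon w$ and no other noise. The confined residuals become $r_m\pm\varepsilon w$, and $g_m$ is unchanged. Applying (2) for both signs gives $g_m\ge s\varepsilon$.

Now fix $k<m<M$. Put $Q=W_m-W_k>0$ and

$$v=\frac{W_mr_m-W_kr_k}{\sqrt Q},\qquad a=\frac{h_k}{\sqrt Q},\qquad b=\frac{h_m}{\sqrt Q}.$$

OMP residuals satisfy $\langle r_l,r_{l'}\rangle=\|r_{l'}\|^2$ for $l\le l'$. Therefore

$$\|v\|=1,\qquad \langle v,x_0\rangle=0,\qquad \langle v,r_m\rangle=\sqrt Q/W_m.$$

The first $m$ neighbors are orthogonal to $r_m$, so they satisfy $|\langle x_j,v\rangle|\le a$. All other $x_j$ satisfy $|\langle x_j,v\rangle|\le a+b$.

Let $\chi=\min\{\varepsilon/a,\varepsilon^{1/3}\}$. It suffices to show that $b\ge s'\chi$, because the two possible values of $\chi$ then give the two terms in (6). This is clear if $b>\varepsilon^{1/3}$, so assume $b\le\varepsilon^{1/3}$.

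For $U=U_\pm$, choose the following observations:

- $y_0=x_0=Ux_0$ for the target;
- $y_j=Ux_j$ for the first $m$ neighbors;
- $y_j=U\big(x_j+\langle U^\top x_j,w\rangle w\big)$ for the remaining points of the cluster.

Points of the second kind move by at most $\chi a\le\varepsilon$. Points of the third kind move by

$$(1-\cos\varphi)|\langle x_j,v\rangle|\le\chi^2(a+b)/2\le\varepsilon.$$

Thus the noise is admissible.

For every $r\in\mathcal S$ and every $j$, we have $\langle Ur,y_j\rangle=\langle r,x_j\rangle$. By induction, the confined run selects the same first $m$ neighbors, and has residual $Ur_m$ and the same value $g_m$. Hence $|\langle U_\pm r_m,z\rangle|\le g_m$ by (2). Now (7) gives $s\sin\varphi\,\sqrt Q/W_m\le g_m$, that is,

$$b\ge s\sin\varphi=s\chi\sqrt{1-\chi^2/4}\ge s'\chi.$$
□

### 4.2 Proof of Theorem 3.2(a)

Let $M\le H_{\rm OMP}$ and $P=1/(s\varepsilon)$. We may assume $1\le D\le A/2$. For indices below $M$, Lemma 3.1, (3) and $g_m\le\|r_m\|\le1$ give

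$$P^{-1}\le h_m\le P,\qquad 1\le W_m\le P^2,\qquad W_{m+1}-W_m\ge h_m^2.\tag{8}$$

We first discard a few indices in order to remove the second term of (6). Group the indices according to the value of $\lfloor\log_2h_m\rfloor$, and call the first index of each group a *leader*. There are $O(\ln P)$ leaders. Discard $m$ if

$$W_m-W_l<2Dh_m^2\quad\text{for some leader } l<m.$$

For fixed $l$, the difference $W_m-W_l$ increases with $m>l$ and lies in $[P^{-2},P^2]$. By (8), it grows by a factor of at least $1+1/(2D)$ after each index $m<M-1$ discarded on account of $l$. Thus $O(D\ln^2P)$ indices are discarded in total.

We claim that every retained $m$ satisfies

$$W_m-W_k\le Ah_kh_m\quad\text{for all }k<m.\tag{9}$$

Otherwise (6) gives $Ah_kh_m<W_m-W_k\le Dh_m^2$, and so $h_m>2h_k$. Let $l\le k$ be the leader of the group of $k$. The values $h_l$ and $h_k$ are within a factor of two, so (6) yields

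$$W_k-W_l\le Ah_lh_k<Ah_kh_m<Dh_m^2.$$

Then $W_m-W_l<2Dh_m^2$, and $m$ would have been discarded. This proves (9).

Let $M'$ be the number of retained indices. We may assume $M'\ge2$. For these indices put $p_m=(1,W_m)/h_m\in\mathbb R^2$, and let $K$ be the convex hull of the points $\pm p_m$. By (8) and (9),

$$h_k/h_m\le\det(p_k,p_m)\le A\qquad(k<m).$$

By bilinearity, $|\det(p,p')|\le A$ for all $p,p'\in K$. Hence $K/A$, rotated by a right angle, lies in the polar body $K^\circ$. The Blaschke–Santaló inequality [11] states that ${\rm area}(K)\,{\rm area}(K^\circ)\le\pi^2$ for every origin-symmetric planar convex body. Consequently ${\rm area}(K)\le\pi A$.

On the other hand, the slopes $W_m$ increase. The triangles $\pm{\rm conv}\{0,p_k,p_m\}$, taken over consecutive retained indices $k<m$, therefore have disjoint interiors. Using $t\ge1+\ln t$ and telescoping,

$${\rm area}(K)\ge\sum\frac{h_k}{h_m}\ge M'-1-2\ln P.$$

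Thus $M\le\pi A+O(D\ln^2P)$. Since $A=1/(s\varepsilon)+O(\varepsilon^{-1/3})$, the proof is complete. □

### 4.3 Proof of Theorem 3.2(b)

The data consist of $T$ large blocks of nearly orthogonal points, which OMP exhausts essentially in order. Let $f\in[0,1]^T$ record the fraction selected from each block. The ideal run follows the edges

$$E_t=\{f:\ f_{t'}=1\ (t'<t),\quad 0\le f_t\le1,\quad f_{t'}=0\ (t'>t)\}.$$

The next lemma, proved in Appendix A, specifies how the blocks interact.

**Lemma 4.1.** *For every $\kappa<\pi$ there are an integer $T$, a number $\Lambda>0$ with $T/\Lambda>\kappa$, a number $\eta>0$, an invertible matrix $Z\in\mathbb R^{T\times T}$ and a vector $\rho\in\mathbb R^T$ with $\|\rho\|^2=1/2$, with the following property. For $\Gamma=Z^\top Z-I$, the function*

$$C(f)=(I+\Gamma\,{\rm diag}f)^{-1}Z^\top\rho$$

*is well defined and Lipschitz on $[0,1]^T$, and for $f\in E_t$,*

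$$C_t(f)\ge|C_{t'}(f)|+3\eta\quad(t'>t),\qquad C_t(f)\ge\frac1\Lambda\sum_{t'}f_{t'}|C_{t'}(f)|+3\eta.\tag{10}$$
□

*The data.* Put $n=\lfloor1/(\Lambda s\varepsilon)\rfloor$. Let $q_t$ and $b_i$ be the standard basis vectors of $\mathbb R^T$ and $\mathbb R^n$, and let $u=n^{-1/2}\sum_ib_i$. Take orthonormal vectors $a,w$ orthogonal to $\mathbb R^T\otimes\mathbb R^n$, and define

$$\bar x_{t,i}=q_t\otimes\Big(b_i-\frac u{\sqrt n}\Big)+Zq_t\otimes\frac u{\sqrt n},\qquad x_0=\frac a{\sqrt2}+\rho\otimes u.$$

The first cluster consists of $x_0$, $a$ and the normalized vectors $\bar x_{t,i}$. It spans $\mathcal S=\mathbb Ra\oplus(\mathbb R^T\otimes\mathbb R^n)$. The second cluster is the point $z=a\cos\theta+w\sin\theta$, whose span makes the angle $\theta$ with $\mathcal S$. Direct computation gives

$$\langle\bar x_{t,i},\bar x_{t',i'}\rangle=\mathbf 1_{(t,i)=(t',i')}+\frac{\Gamma_{tt'}}n,\qquad \langle x_0,\bar x_{t,i}\rangle=\frac{(Z^\top\rho)_t}{\sqrt n}.$$

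Let $\bar X$ have the columns $a$ and $\bar x_{t,i}$. Its singular values are $1$ and those of $Z$.

Fix any admissible noise. Each column of $Y-\bar X$ has norm $O(1/n)$, so the operator norm of $Y-\bar X$ is $O(n^{-1/2})$. Hence the singular values of $Y$ lie between two positive constants. Also, the off-diagonal entries of $Y^\top Y$ are $O(1/n)$.

The first iteration selects the observation of $a$. Its inner product with $y_0$ tends to $1/\sqrt2$, while that of $\tilde z$ tends to $\cos\theta/\sqrt2$ and all others tend to zero.

*Comparison with the noiseless least-squares fit.* Consider the confined run after $m\ge1$ iterations, with selected set $\Omega$ and fractions $f$. Let $\bar c$ equal $1/\sqrt2$ on $a$, equal $C_t(f)/\sqrt n$ on the selected points of block $t$, and vanish elsewhere. By the definition of $C$, the vector $\bar r=x_0-\bar X\bar c$ is orthogonal to the selected columns of $\bar X$. Its inner product with an unselected column of block $t$ is $C_t(f)/\sqrt n$.

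On $\Omega$ we have $c_m-\bar c=(Y_\Omega^\top Y_\Omega)^{-1}Y_\Omega^\top(y_0-Y\bar c)$. Both $y_0-Y\bar c-\bar r$ and $Y_\Omega^\top\bar r$ have norm $O(n^{-1/2})$. The same bound therefore holds for $c_m-\bar c$, $r_m-\bar r$ and $Y^\top r_m-\bar X^\top\bar r$.

For an unselected point $j$ in block $t$, put $\Delta_j=\sqrt n\langle r_m,y_j\rangle-C_t(f)$. We have shown that, at every time $m\ge1$,

$$\sum_{j\notin\Omega}\Delta_j^2=O(1),\qquad \|c_m\|_1\le\sqrt n\sum_tf_t|C_t(f)|+O(1).\tag{11}$$

In particular, $g_m=O(n^{-1/2})$.

*Only boundedly many points are irregular.* Call $j$ *irregular* if $|\Delta_j|>\eta$ at some time $1\le m\le Tn$ at which it is unselected, and *regular* otherwise. Let $\Pi$ project onto the orthogonal complement of the selected points. Selecting $i$ changes $\langle r_m,y_j\rangle$, for an unselected $j\ne i$, by

$$-\langle r_m,y_i\rangle\,\langle\Pi y_i,y_j\rangle/\|\Pi y_i\|^2.$$

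The denominator is bounded below, and

$$\langle\Pi y_i,y_j\rangle=\langle y_i,y_j\rangle-y_i^\top Y_\Omega(Y_\Omega^\top Y_\Omega)^{-1}Y_\Omega^\top y_j=O(1/n).$$

Since $C$ is Lipschitz, $\Delta_j$ changes by $O(1/n)$ per iteration. We can thus divide the times $1,\dots,Tn$ into $O(1)$ intervals, on each of which every $\Delta_j$ varies by at most $\eta/2$. An irregular point has $|\Delta_j|>\eta/2$ at the start of one of these intervals. By (11), there are $O(1)$ irregular points.

*The selections are correct.* For $1\le m\le Tn-O(1)$, some regular point is still unselected. Let $t$ be the first block containing one. We claim that no regular point of a later block has been selected.

The claim holds for $m=1$. If it holds at time $m$, then $f$ is within $O(1/n)$ of $E_t$. By the first inequality in (10), an unselected regular point of block $t$ then beats every regular point of a later block. So the claim holds at time $m+1$.

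The second inequality in (10), together with (11) and $s\varepsilon n\le1/\Lambda$, now gives

$$g_m\ge\frac{C_t(f)-\eta}{\sqrt n}\ge s\varepsilon(1+\|c_m\|_1)+\frac{2\eta}{\sqrt n}-O(1/n).\tag{12}$$

The residual is orthogonal to the observation of $a$, so $\langle r_m,a\rangle=O(\varepsilon)$. Also $|\langle r_m,w\rangle|\le\varepsilon(1+\|c_m\|_1)$. Therefore

$$|\langle r_m,\tilde z\rangle|\le s\varepsilon(1+\|c_m\|_1)+O(1/n)<g_m.$$

Hence $H_{\rm OMP}\ge Tn-O(1)\ge\kappa/(s\varepsilon)$. □

### 4.4 Proof of Theorem 3.3(a)

Section 4.1 used the orthogonality of the OMP residual to all selected points. For MP we use a different perturbation, derived from an $\ell_1$-penalized fit. The link between such penalties and columnwise bounded perturbations is familiar from robust regression [12].

Put $\delta=\varepsilon/2$. Let $c^\star$ minimize

$$\|x_0-Xc\|^2+\delta(1+\|c\|_1)^2,$$

and let $V\le1+\delta$ be the minimum. Write $u=x_0-Xc^\star$, $B=1+\|c^\star\|_1$ and $\lambda=\delta B\ge\delta$. The optimality condition $X^\top u\in\lambda\,\partial\|c^\star\|_1$ and the definitions give

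$$|\langle u,x_j\rangle|\le\lambda\ \ (j\ge1),\qquad V=\|u\|^2+\lambda B,\qquad \langle u,x_0\rangle=V-\lambda,\qquad \|u\|\le1.\tag{13}$$

Consider the confined run on

$$y_0=x_0+\delta w,\qquad y_j=x_j-\frac{\langle u,x_j\rangle}{B}\,w\quad(j\ge1).$$

This uses at most half of the permitted noise. Fix $m<H_{\rm MP}$, and write $g=g_m$ and $r_m=r+tw$ with $r\in\mathcal S$. Then $r=x_0-Xc_m$ and $t=\delta+\langle u,Xc_m\rangle/B$, so

$$\langle r,u\rangle=V-Bt.\tag{14}$$

Applying an orthogonal map to all of $y_0,\dots,y_p$ applies the same map to $r_m$ and leaves $g$ unchanged. We use this fact twice.

First, reflect $w$ to $-w$. Inequality (2), before and after the reflection, gives $s|t|\le g$. Hence

$$|t|=O(g),\qquad |\langle r,x_j\rangle|\le g+\delta|t|=O(g)\quad(j\ge1).\tag{15}$$

Second, put $\mu(v)=\max_{0\le j\le p}|\langle v,x_j\rangle|$. For a unit vector $v\in\mathcal S$, apply $U_\pm$ with $1/\chi=\max\{1,\mu(v)/\delta\}$. The resulting noise is admissible, since $\|U_\pm y_j-x_j\|\le\delta+\chi\mu(v)\le\varepsilon$. From (2) and (7), $\sin\varphi\,(s|\langle r,v\rangle|-|t|)\le g$. Using $\sin\varphi\ge\chi/2$ and homogeneity, we obtain

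$$|\langle r,v\rangle|=O(g)\,\big(\|v\|+\mu(v)/\delta\big)\qquad\text{for all }v\in\mathcal S.\tag{16}$$

By (14), (15) and $x_0=u+Xc^\star$, both $\langle r,u\rangle$ and $\langle r,x_0\rangle$ equal $V+O(gB)$. Since $V\ge\lambda B$, the ratio $\gamma=\langle r,x_0\rangle/V$ is $1+O(g/\lambda)$.

Take $v=r-\gamma u$. Then $\langle v,x_0\rangle=\gamma\lambda$ by (13), so $\mu(v)=O(g+\lambda)$. Also $\|v\|=O(1+g/\lambda)=O((g+\lambda)/\delta)$. Finally,

$$\langle r,v\rangle=\|r\|^2-\frac{\langle r,x_0\rangle\langle r,u\rangle}V=\|r\|^2-V+O\big(gB+g^2B^2/V\big).$$

As $B=\lambda/\delta$ and $B^2/V\le1/\delta$, inequality (16) yields

$$\big|\|r\|^2-V\big|=O\big(g(g+\lambda)/\delta\big).\tag{17}$$

Next, (13) and (14) give

$$0\le\|r-u\|^2=\|r\|^2-V+2Bt-\lambda B.$$

With (15) and (17), this implies $\lambda^2=O(g(g+\lambda))$, and so $\delta\le\lambda=O(g)$.

Put $F_m=\|r_m\|^2-V$, so that $|F_m|\le2$. Since $\|r_m\|^2=\|r\|^2+t^2$, we have proved that $\delta(\delta+|F_m|)=O(g_m^2)$. By (3), there is $c'>0$, depending only on $\theta$, such that

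$$F_m-F_{m+1}\ge c'\delta(\delta+|F_m|),\qquad m<H_{\rm MP}.$$

While $F_m>\delta$, each iteration multiplies it by at most $1-c'\delta$. While $|F_m|\le\delta$, each iteration lowers it by at least $c'\delta^2$. Once $F_m<-\delta$, each iteration multiplies $|F_m|$ by at least $1+c'\delta$. The three stages last $O(\delta^{-1}\ln(1/\delta))$ iterations in total. □

### 4.5 Proof of Theorem 3.3(b)

We need a run of MP whose coefficients are polynomially larger than necessary. This phenomenon underlies the convergence lower bounds of Livshitz and Temlyakov [13] and of Klusowski and Siegel [14]. We borrow from that work the power-law coefficients and the device of making the target two-sparse through extra dictionary elements. Appendix B proves the following finite version, which has the margins needed under noise.

**Lemma 4.2.** *Let $\beta=1/32$, $a_k=k^{\beta-1}$ and $n\ge2$. There are unit vectors $u_1,\dots,u_n\in\mathbb R^n$ with Gram matrix $G\succeq I/2$ such that the vectors $\rho_k=\sum_{l=k+1}^na_lu_l$ satisfy $1\le\|\rho_0\|\le2$ and, for $1\le k\le n$ and $j\ne k$,*

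$$\langle\rho_{k-1},u_k\rangle=a_k,\qquad |\langle\rho_{k-1},u_j\rangle|\le\Big(1-\frac1{2n}\Big)a_k,\qquad |\langle\rho_{k-1},\rho_0\rangle|\le8a_k.\tag{18}$$
□

*The data.* Put $n=\lfloor\varepsilon^{-1/5}\rfloor$, $\delta=10\sqrt\varepsilon$ and $B_k=\sum_{j\le k}a_j$. Note that $n^\beta\le B_n\le n$ and $\delta=o(1/n)$. Take orthonormal vectors $q,v,a,w$ orthogonal to $\mathbb R^n$. The first cluster consists of $x_0=\rho_0/\|\rho_0\|$, the point $a$, and

$$x_j=\sqrt{1-\delta^2}\,u_j+\delta v\quad(1\le j\le n),\qquad x_\pm=\frac{\rho_0}{16}\pm\sqrt{1-\frac{\|\rho_0\|^2}{256}}\;q.$$

The second cluster is $z=a\cos\theta+w\sin\theta$.

The point $a$ serves only to make the minimal angle equal to $\theta$. We therefore confine the run to the $n+2$ points $x_j,x_\pm$, let $X$ denote their matrix, and show that neither $a$ nor $z$ would be selected. MP is homogeneous in the target, so we may take $r_0=\rho_0+e_0$ with $\|e_0\|\le2\varepsilon$. Write $N_m=\|r_m\|$.

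*The selection is correct whenever $N_m\ge\delta$.* We first show that

$$\|Xd\|\ge\tfrac12\delta\|d\|_1\qquad\text{for all }d.\tag{19}$$

Suppose $\|Xd\|\le1$, and put $\mu=(d_++d_-)/16$ and $p_j=\sqrt{1-\delta^2}\,d_j+\mu a_j$. The components of $Xd$ in $\mathbb R^n$, along $q$ and along $v$ give

$$\|p\|_1\le\sqrt{2n},\qquad |d_+-d_-|\le2,\qquad \Big|\sum_{j=1}^nd_j\Big|\le1/\delta.$$

Summing the $p_j$ gives $|\mu|B_n\le(1+o(1))/\delta$. Hence $\sum_{j=1}^n|d_j|\le(1+o(1))/\delta$. Since $B_n\to\infty$, also $|d_+|+|d_-|=o(1/\delta)$. This proves (19).

Put $\bar r=\rho_0-Xc_m$ and $\nu=\varepsilon(2+\|c_m\|_1)$, so that $\|r_m-\bar r\|\le\nu$. Since $\rho_0=8(x_++x_-)$, we can write $\bar r=Xd$, and (19) gives

$$\|c_m\|_1\le16+2(N_m+\nu)/\delta,\qquad \max_j|\langle\bar r,x_j\rangle|\ge\|\bar r\|^2/\|d\|_1\ge\delta\|\bar r\|/2.$$

The first inequality gives $\nu\le0.18\delta^2+0.02\delta(N_m+\nu)$. Thus, if $N_m\ge\delta$,

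$$\nu\le0.21\,\delta N_m,\qquad g_m\ge\tfrac12\delta(N_m-\nu)-\nu-\varepsilon N_m\ge0.28\,\delta N_m.\tag{20}$$

Both $a$ and $z$ are orthogonal to $\bar r$. Their observations therefore have absolute inner product at most $\nu+\varepsilon N_m<g_m$ with $r_m$. It remains to show that $N_m\ge\delta$ for sufficiently long.

*The first $n$ iterations.* We claim that iteration $k\le n$ selects $y_k$, and that

$$r_k=\rho_k-\delta B_kv+O(kn\varepsilon).$$

The estimate holds for $k=0$. Assume it for $k-1$. Since $y_j=u_j+\delta v+O(\varepsilon)$,

$$\langle r_{k-1},y_j\rangle=\langle\rho_{k-1},u_j\rangle+O(n^2\varepsilon),\qquad |\langle r_{k-1},y_\pm\rangle|\le a_k/2+O(n^2\varepsilon).$$

The margin in (18) is at least $1/(2n^2)$, and $n^4\varepsilon\to0$. Hence $y_k$ is selected. Projection onto $y_k^\perp$ sends $\rho_{k-1}-\delta B_{k-1}v$ to $\rho_k-\delta B_kv+O(n\varepsilon)$, and it does not enlarge the previous error. This proves the claim. In particular,

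$$r_n=-\delta B_nv+o(\delta).\tag{21}$$

*The subsequent decay is slow.* Put $\ell_m=|\langle r_m,v\rangle|$. Each normalized candidate has a component of at most $2\delta$ along $v$, so

$$|\ell_{m+1}-\ell_m|\le2\delta\|r_{m+1}-r_m\|\le2\delta N_m.\tag{22}$$

By (21), $N_n\le3\ell_n$. We show that $\delta\le N_m\le3\ell_m$ implies $N_{m+1}\le3\ell_{m+1}$. By (22), $\ell_{m+1}\ge(1-6\delta)\ell_m$, which suffices if $N_m\le2\ell_m$.

Suppose instead that $N_m>2\ell_m$. The residual is within $\nu=o(N_m)$ of the range of $X$, so its component in $\mathbb R^n\oplus\mathbb Rq$ has norm at least $N_m/2$. Since $G\succeq I/2$, one of the vectors $u_j,x_\pm$ has absolute inner product at least a constant times $N_m/\sqrt n$ with $r_m$. The observations differ from these vectors by $O(\delta)=o(1/n)$. Thus (3) gives, for an absolute constant $c'>0$,

$$N_{m+1}\le(1-c'/n)N_m\le(1-6\delta)N_m\le3\ell_{m+1}.$$

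Finally, put $J=\lfloor(12\delta)^{-2}\rfloor$, and start at a time $m$ with $N_m\le3\ell_m$. By (3), (22) and the Cauchy–Schwarz inequality, the next $J$ iterations change $\ell_m$ by at most

$$2\delta\sqrt J\,N_m\le\ell_m/2.$$

Since $\ell_n\ge\delta n^\beta/2$, the residual norm stays at least $\delta$ for $J\lfloor\log_2(n^\beta/2)\rfloor$ further iterations. This number is at least $c\,\varepsilon^{-1}\ln(1/\varepsilon)$. □

## 5 CONCLUSION

Under deterministic bounded noise, the number of greedy iterations that can be guaranteed is limited by the noise level, whatever the dimension and the distribution of the data. The limit is $(\pi+o(1))/(\varepsilon\sin\theta)$ for OMP and $\Theta(\varepsilon^{-1}\ln(1/\varepsilon))$ for MP. For orthogonal subspaces, the AoD criterion of [6] reaches both limits on suitable data. Like that criterion, our results concern the neighbors of an individual point and do not address the final spectral clustering step. The leading constant for MP remains open.

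## APPENDIX

### A. Proof of Lemma 4.1

For any invertible $Z$ and $F={\rm diag}f$ with $f\in[0,1]^T$,

$$\det(I+\Gamma F)=\det\big(I-F+F^{1/2}Z^\top ZF^{1/2}\big)>0.$$

So $C$ is well defined and Lipschitz.

Take an integer $Q\ge2$, and put

$$\alpha=\frac\pi{2Q},\qquad T=2Q-2,\qquad \Lambda=2+\frac1{\sin\alpha}.$$

Then $T/\Lambda\to\pi$ as $Q\to\infty$. Fix $Q$ with $T/\Lambda>\kappa$. Let $a_k=1/\sin k\alpha$ for $1\le k\le T+1$, and let $\sigma_i=\sin i\alpha/\sin\alpha$. Telescoping cotangents gives

$$\sum_{j=l}^{k-1}a_ja_{j+1}=a_la_k\sigma_{k-l}.\tag{A.1}$$

For $0\le j<Q$, define $\beta_j=1$ and $\beta_{Q+j}=1-(2j+1)\tan(\alpha/2)$. Since $\tan(\alpha/2)\le1/Q$, all these numbers lie in $[-1,1]$.

For a parameter $\xi\in(0,1)$, put

$$\rho_k=\xi^{-1/2}\sum_{j=k}^T\sqrt{a_ja_{j+1}}\,q_j,\qquad \rho_{T+1}=0.$$

The vectors $\rho_1,\dots,\rho_T$ form a basis. Define the columns $Z_t$ of $Z$ by

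$$\langle Z_t,\rho_k\rangle=a_k\xi^{t-k}\beta_{t-k}\quad(k\le t),\qquad \langle Z_t,\rho_k\rangle=0\quad(k>t).$$

Then $Z$ is triangular and invertible, and $\rho_k$ is the least-squares residual of $\rho_1$ on $Z_1,\dots,Z_{k-1}$. Take $\rho=\rho_1$ for now.

Consider the vertex $f$ consisting of $k-1$ ones followed by zeros. By the definition of $C$, the entries $C_t$ with $t<k$ are the least-squares coefficients, and $C_t=\langle Z_t,\rho_k\rangle$ for $t\ge k$. Take inner products of $\rho_1-\rho_k=\sum_{t<k}C_tZ_t$ with $\rho_l$, $l<k$, and use (A.1). This gives $C_t=\xi^{-1}a_k\gamma_{k-t}$ for $t<k$, where $\gamma$ solves the triangular system

$$\sum_{j=1}^i\gamma_j\,\xi^{i-j}\beta_{i-j}=\sigma_i,\qquad1\le i\le T.\tag{A.2}$$

In particular, $\gamma_1=1$.

We solve (A.2) at $\xi=1$. The identity $\sigma_{Q+j}-\sigma_{Q+j-1}=-\tan(\alpha/2)(\sigma_j+\sigma_{j-1})$ gives

$$\sum_{j=1}^Q(\sigma_j-\sigma_{j-1})x^j=\Big[1-x+\tan(\alpha/2)\,x^Q(1+x)\Big]\sum_{i\ge1}\sigma_ix^i.$$

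The first $2Q$ Taylor coefficients of the reciprocal of the bracket are the $\beta_i$. Hence $\gamma_j=\sigma_j-\sigma_{j-1}\ge0$ for $j\le Q$, and $\gamma_j=0$ for $j>Q$. So $\sum_j|\gamma_j|=1/\sin\alpha$ at $\xi=1$. By continuity we can fix $\xi<1$ with $\xi^{-1}\sum_j|\gamma_j|<\Lambda-1$.

At the vertex above, whenever the entries exist,

$$C_{k-1}=a_k/\xi,\qquad C_k=a_k,\qquad |C_t|<a_k\ \ (t>k),\qquad \sum_{t<k}|C_t|<(\Lambda-1)a_k.$$

Taking $k=t$ and $k=t+1$ shows that both endpoints of $E_t$ satisfy

$$C_t>|C_{t'}|\quad(t'>t),\qquad \sum_{t'\le t}|C_{t'}|<\Lambda C_t.\tag{A.3}$$

These conditions define a convex set of vectors $C$.

Let $f^\tau\in E_t$ have $t$th entry $\tau$. The rank-one update formula gives

$$C(f^\tau)=C(f^0)-\frac{\tau\,C_t(f^0)}{1+\tau v_t}\,v,\qquad v=(I+\Gamma\,{\rm diag}f^0)^{-1}\Gamma q_t.$$

Here $1+\tau v_t$ is a ratio of positive determinants, so $\tau/(1+\tau v_t)$ increases on $[0,1]$. Thus $C$ maps $E_t$ onto the segment between its endpoint values, and (A.3) holds on all of $E_t$. Rescaling $\rho$ to squared norm $1/2$ preserves (A.3). Compactness then provides $\eta>0$ satisfying (10). □

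### B. Proof of Lemma 4.2

Put $R_k=\sum_{l=k+1}^na_l^2$ and, for $1\le k\le n$,

$$D_k=\frac1\beta+\sum_{j\le k}a_j\Big(1-\frac jk\Big),\qquad \omega_k=\frac{R_k}{D_k}.$$

Comparison with integrals gives $R_k\le2k^{2\beta-1}$ and $D_k\ge(1/\beta-1)k^\beta\ge k^\beta/(2\beta)$. Hence $0\le\omega_k\le4\beta a_k$, and $\omega_n=0$.

For $l\ge2$ we have $0\le D_l-D_{l-1}\le(l-1)^\beta/l\le2\beta D_{l-1}/l$. Therefore

$$0\le\omega_{l-1}-\omega_l=\frac{a_l^2}{D_{l-1}}+\omega_l\frac{D_l-D_{l-1}}{D_{l-1}}\le(3\beta+8\beta^2)\frac{a_l}l\le\frac{4\beta a_l}l.$$

Define a symmetric matrix $G$ with unit diagonal by setting, for $j<l$,

$$a_lG_{jl}=\omega_l\Big(1-\frac jl\Big)-\omega_{l-1}\Big(1-\frac j{l-1}\Big)=\frac{j\,\omega_l}{l(l-1)}-(\omega_{l-1}-\omega_l)\Big(1-\frac j{l-1}\Big).$$

The last expression is a difference of two numbers in $[0,4\beta a_l/l]$, so $|G_{jl}|\le4\beta/l$. Since $\sum_ll^{-1/2}/\max\{j,l\}\le4j^{-1/2}$, the Schur test gives $\|G-I\|\le16\beta=1/2$. Thus $G\succeq I/2$, and $G$ is the Gram matrix of unit vectors $u_1,\dots,u_n$.

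Telescoping the definition of $G$ gives

$$\langle u_j,\rho_k\rangle=-\omega_k(1-j/k),\qquad1\le j\le k.\tag{B.1}$$

In particular $u_k\perp\rho_k$. It follows that $\langle\rho_{k-1},u_k\rangle=a_k$ and $\|\rho_k\|^2=R_k$, with $1\le R_0\le3$.

For $j<k$, (B.1) gives $|\langle\rho_{k-1},u_j\rangle|\le4\beta a_{k-1}\le a_k/4$. For $j>k$, the concavity of $x^{1-\beta}$ gives

$$|\langle\rho_{k-1},u_j\rangle|=\Big|a_j+\sum_{l=k}^{j-1}a_lG_{lj}\Big|\le a_k\Big[\Big(\frac kj\Big)^{1-\beta}+4\beta\Big(1-\frac kj\Big)\Big]\le a_k\Big[1-(1-5\beta)\Big(1-\frac kj\Big)\Big],$$

which is at most $(1-1/(2n))a_k$.

Finally, for $1\le k<n$, (B.1) gives

$$\langle\rho_k,\rho_0\rangle=R_k-\omega_k(D_k-1/\beta)=\omega_k/\beta\in[0,8a_{k+1}],$$

and $\langle\rho_0,\rho_0\rangle\le3\le8a_1$. This proves (18). □
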